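# Exact storage capacity with errors of hubs in scale-free Hopfield networks at high temperature: a rigorous study

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs are believed to enlarge the storage capacity of a scale-free Hopfield network at the price of some errors. We ask at what temperature a hub best corrects a corrupted cue, and how many patterns it can then handle. We consider asynchronous dynamics on the Chung-Lu and static models with finite mean degree and any degree exponent $\gamma>2$. The degree $k$ of the hub is at least a power of the network size $N$, and the read-out time $t$ lies between $\ln^4N$ and a small power of $N$. The temperature $T$ exceeds a typical synapse by a power of $N$, and the number $p$ of patterns is at least $k$ divided by a small power of $N$. In this range we determine the limiting error rate. Below $T_c=\sqrt{pk/(2\ln t)}$, the error of a cue with overlap $m_0$ is multiplied by $p/(p+m_0T)$. Above $T_c$ the memory is lost. At the best temperature in this range the capacity is therefore an explicit constant times $k/\ln t$. For the largest hub of the static model this is $N^{1/(\gamma-1)-o(1)}$ patterns. No retrieval algorithm improves on it by more than a factor of order $\ln t$.

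## Introduction

An associative memory should turn a corrupted version of a stored pattern into a better one. In the Hopfield model [1], the patterns are written into symmetric synapses by the Hebbian rule, and the neurons are updated one at a time with a noise level called temperature. On the fully connected network the equilibrium storage capacity is proportional to the number of neurons, and sufficiently strong noise destroys it [2].

On a scale-free (SF) network most neurons have few synapses and a few hubs have very many. Simulations show that the hubs keep a pattern better than the other neurons [3,4]. Kim, Park and Kahng [5] made a replica calculation on the Chung-Lu and static models. They reported that, as $\gamma\to2$, the capacity grows greatly and the error rate becomes a gradually increasing function of the load. They also found that the static model performs better than the Chung-Lu model.

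The other analytical results that we know of concern different regimes. The finite-connectivity replica solution of Pérez Castillo et al. [6] treats a bounded number of patterns. The mean-field theory of Zhou and Lipowsky [7] predicts a capacity $N^{(5-2\gamma)/(\gamma-1)}$ for $\gamma<5/2$ and a bounded capacity for $\gamma>5/2$. Löwe and Vermet [8] proved error correction for whole patterns on power-law graphs, but they require $\gamma>3$ and a diverging mean degree.

These studies do not follow the reaction of a hub's neighbors in time. A hub polarizes its neighbors, and they send its own past state back to it. We call this field the *echo*. In equilibrium it is the Onsager reaction, which cancels from the equations for the magnetizations [9], as Merger et al. [10] showed in detail for SF ferromagnets. In the dynamics it does not cancel, and the resulting pinning of spins has been seen in simulations of ferromagnets [10,11]. For a memory it creates a conflict. A strong echo locks a wrong bit in place before it can be corrected. A weak echo lets a corrected bit be forgotten.

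This paper asks which temperature best resolves the conflict. In the range described in the abstract, we prove that the smallest attainable error rate of a hub is asymptotically

$$
n_0\,\frac{\sqrt\alpha}{m_0+\sqrt\alpha},\qquad \alpha=\frac{2p\ln t}{k},
$$

where $n_0=(1-m_0)/2$ is the error rate of the cue. The curve rises gradually with the load, as the curves of [5] do, but on the scale $p\asymp k/\ln t$. The result follows from a theorem on arbitrary graphs, which may have any number of short loops. We also prove that a hub of an SF network cannot benefit from any retrieval algorithm when $p\gg k$. All proofs are in the supporting information.

## Results

### Model Development

#### Retrieval dynamics on a given network

Let $G$ be a finite simple graph with degrees $k_i$. The pattern entries $\xi_i^\mu$, $\mu=1,\dots,p$, are independent fair signs. The synapses and local fields are

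$$
J_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\sim j),\qquad h_i=\sum_{j\sim i}J_{ij}S_j .
$$

The constant prefactor of $J_{ij}$ in [5] is absorbed into $T=1/\beta$. A typical synapse thus has size $\sqrt p$.

Each neuron has an independent Poisson clock of rate one. When its clock rings, neuron $i$ draws a fresh mark $U$, uniform on $(-1,1)$, and takes the value

$$
S_i=\operatorname{sgn}\big(\tanh(\beta h_i)-U\big).
$$

This is the random sequential heat-bath dynamics, with time measured in sweeps.

#### The cue and the error rate

Fix $m_0\in(0,1)$. The initial state, called the cue, is $\xi^1$ with each bit reversed independently with probability $n_0=(1-m_0)/2$. For a neuron $o$ of degree $k$, the error rate is

$$
n_e(t)=\mathbb P\big(S_o(t)\ne\xi_o^1\big).
$$

The probability is over the patterns, the cue and the dynamics, with the graph held fixed.

### Analytic solutions

#### The control parameters

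Two numbers govern the neuron $o$:

$$
\Lambda=\frac{pk}{T^2},\qquad
\theta=\frac1k+\frac1k\sum_{j\sim o}\min\Big\{1,\frac{p\,k_j^2}{T^2}\Big\}.
$$

The first is the strength of the echo. The second is small when $k$ is large and thermal noise dominates most neighbors of $o$.

**Theorem 1 (arbitrary graphs).** *Consider any sequence of graphs, neurons $o$ and parameters $p,T,t$ such that*

$$
t\to\infty,\qquad t^8\,(1+k/p)^2\,\theta\to0. \tag{1}
$$

*Put $n_*=n_0\,p/(p+m_0T)$.*

*(a) Suppose that $\liminf\Lambda/\ln t>2$, and let $\tau$ be the time of the first update of $o$. With probability tending to one, $S_o$ is constant on $[\tau,t]$, and its value there is wrong exactly when the cue is wrong at $o$ and $\tau>\ln(1+m_0T/p)$. In particular, $n_e(t)=n_*+o(1)$.*

*(b) If $\limsup\Lambda/\ln t<2$ and $t\ge\ln^4k$, then $n_e(t)\to1/2$.*

*(c) If $t\ge\ln^4k$, then $n_e(t)\ge n_*-o(1)$, whatever the value of $\Lambda$.*

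Part (a) describes a race. The cue supplies a signal $km_0e^{-s}$, which fades as the neighbors are randomized. Meanwhile the echo of a wrong initial bit grows as $(kp/T)(1-e^{-s})$. The bit is corrected if the hub is updated before the two curves cross. The echo then holds the outcome.

#### Phase diagram and error rates

We now take $G$ from either of the SF ensembles defined in the Methods section.

**Theorem 2 (SF networks).** *Fix $\gamma>2$, the mean degree $K>0$ and $\delta\in(0,1)$. Let $\kappa=\delta\min\{\gamma-2,1\}/50$. On a set of graphs whose probability tends to one, the following statements hold uniformly over neurons and parameters satisfying*

$$
k\ge N^{2\delta},\qquad \ln^4N\le t\le N^\kappa,\qquad p\ge kN^{-\kappa},\qquad T^2\ge pN^\delta. \tag{2}
$$

*(i) Let $T_c=\sqrt{pk/(2\ln t)}$. For each fixed $\varepsilon\in(0,1)$,*

$$
n_e(t)=
\begin{cases}
n_0\,\dfrac{p}{p+m_0T}+o(1), & T\le(1-\varepsilon)T_c,\\[2mm]
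\dfrac12+o(1), & T\ge(1+\varepsilon)T_c .
\end{cases}
$$

*(ii) With $\alpha=2p\ln t/k$,*

$$
\inf_{T^2\ge pN^\delta}n_e(t)=n_0\,\frac{\sqrt\alpha}{m_0+\sqrt\alpha}+o(1).
$$

*(iii) Fix $r\in(0,1)$. Let $p_c$ be the largest $p$ for which $n_e(t)\le rn_0$ at some temperature with $T^2\ge pN^\delta$. Then*

$$
p_c=(1+o(1))\Big(\frac{m_0r}{1-r}\Big)^2\frac{k}{2\ln t}. \tag{3}
$$

Within the range (2), the phase diagram of a hub is as follows.

| Phase | Temperature | Limiting error rate |
|---|---|---|
| Frozen | below $T_c$, with $T\ll p$ | $n_0$ |
| Retrieval with errors | below $T_c$, with $T\asymp p$ | $n_0p/(p+m_0T)$ |
| Retrieval | below $T_c$, with $T\gg p$ | $0$ |
| Forgetting | above $T_c$ | $1/2$ |

The best temperature lies just below the jump to forgetting. Since $T_c$ increases with $p$, storing more patterns can restore a memory. At a fixed temperature $T\asymp k/\ln t$, the error rate drops from $1/2$ to less than $n_0$ as $p$ rises through $2T^2\ln t/k$.

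The largest degree is asymptotic to $K\frac{\gamma-2}{\gamma-1}N^{1/(\gamma-1)}$ in the static model. In the Chung-Lu model with $\gamma<3$ it is asymptotic to $K\sqrt{N/200}$. By (3), the largest hubs have capacities of order

$$
\frac{N^{1/(\gamma-1)}}{\ln t}\quad\text{(static)},\qquad
\frac{N^{1/2}}{\ln t}\quad\text{(Chung-Lu, }\gamma<3).
$$

#### A limit for every retrieval rule

**Theorem 3.** *Let $o$ have degree $k\ge1$ in any graph, and let $k'$ of its neighbors have degree above $\sqrt p$. Any rule that estimates $\xi_o^1$ from all the synapses and the whole cue has error probability at least*

$$
n_0-C\sqrt{(k+k'\ln p)/p},
$$

*where $C$ is an absolute constant. For the graphs and hubs of Theorem 2, with $N$ large and $p\ge k$, the error probability is at least $n_0-2C\sqrt{k/p}$.*

This bound covers the Hopfield dynamics at every temperature and every time. The order $k$ is sharp for these hubs. If $kN^{-\kappa}\le p=o(k)$, Theorem 1(a) gives $n_e(t)\to0$ at $T=p^{3/4}k^{1/4}$ and $t=\ln(k/p)$.

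## Conclusion and Discussion

A hub of a sparse SF network can correct errors at a load within a logarithm of its degree, and keep the result for polynomially many sweeps. Its capacity exponent is the best allowed by the information in the synapses. For the largest hub of the static model, the exponent $1/(\gamma-1)$ exceeds that of [7] for every $\gamma>2$. The notions of capacity differ: [7] and [8] concern attractors of the whole network, while ours concerns hubs at a given read-out time.

The results support three qualitative findings of [5]. The error grows gradually with the load, the static model outperforms the Chung-Lu model for $\gamma<3$, and its capacity exponent tends to one as $\gamma\to2$. They also limit those findings. For fixed $\gamma>2$ and $p$ proportional to $N$, Theorem 3 shows that no neuron improves on the cue by more than $o(1)$.

The mechanism is local. For the largest hubs, $T_c$ exceeds the replica estimate of the ordering temperature, which is at most $\langle k^2\rangle/\langle k\rangle$ [6], by a power of $N$. The echo preserves wrong bits as faithfully as right ones. Persistence of an uncorrupted pattern on the hubs is therefore not evidence of error correction.

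We have not determined the error rate outside the range (2), apart from what Theorems 1 and 3 give. In particular, the constant in (3) is proved optimal only among temperatures with $T^2\ge pN^\delta$. The exponent $\kappa$ has not been optimized, and the results are asymptotic.

## Methods

### The scale-free ensembles

We use the ensembles of [5], which originate in [12,13]. Put $\nu=1/(\gamma-1)$, and let $w_i$ be proportional to $(i+i_0-1)^{-\nu}$, with $\sum_{i=1}^Nw_i=1$. Each pair $i\ne j$ is joined independently with probability

$$
f_{ij}=1-\exp(-NKw_iw_j).
$$

The static model has $i_0=1$. The Chung-Lu model has $i_0=[10\sqrt2(1-\nu)]^{1/\nu}N^{1-1/(2\nu)}$ for $\gamma<3$, and $i_0=1$ otherwise.

### Standard tools

We write $D(P\|Q)$ for relative entropy and use three standard facts.

1. The entropy inequality states that $\mathbb E_PF\le D(P\|Q)+\ln\mathbb E_Qe^F$ [14].
2. The Efron-Stein inequality states that $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$ under a product measure, where $\operatorname{Var}_i$ is the variance given all coordinates but $i$ [14].
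3. A $k\times n$ matrix $\Xi$ of independent fair signs has operator norm at most $C(\sqrt k+\sqrt n+y)$ with probability at least $1-2e^{-y^2}$ [15, Theorem 4.4.5]. Hence $\mathbb E\|\Xi\|^4\le C(k+n)^2$.

We also use that the relative entropy between signs with means $\tanh a$ and $\tanh a'$ is at most $(a-a')^2/2$. This follows from $(\ln\cosh)''\le1$.

---

# Supporting information

Constants $C$ are absolute, except in Section 5, where they may depend on $\gamma$ and $K$.

In Sections 1–4 we multiply $S_i$ and every $\xi_i^\mu$ by $\xi_i^1$, which preserves the form of the dynamics. The correct value of each neuron is then $+1$, and

$$
J_{ij}=1+\zeta_i\cdot\zeta_j,
$$

where the $\zeta_i$ are independent and uniform on $\{\pm1\}^{p-1}$. The $S_i(0)$ have mean $m_0$ and are independent of each other and of $\zeta$.

Sums over $j$ run over the neighbors of $o$, and $J_j=J_{oj}$. The $J_j$ are independent, with $\mathbb EJ_j=1$, $\mathbb EJ_j^2=p$ and $\mathbb EJ_j^4\le3p^2$.

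## 1. The local field of a hub

For each neighbor $j$ define a *free spin* $\eta_j$. It starts at $S_j(0)$ and takes the value $\operatorname{sgn}(-U)$ at each ring of $j$, where $U$ is the mark used by $S_j$. Put $z(s)=\beta\sum_jJ_j\eta_j(s)$, and define $R$ by

$$
\beta h_o(s)=z(s)+\Lambda\int_0^se^{-(s-s')}S_o(s')\,ds'+R(s). \tag{4}
$$

**Lemma 1.** *On every graph and for every $s\ge0$,*

$$
\mathbb E|R(s)|\le C(1+\Lambda)\sqrt{(1+s)(1+k/p)}\;\theta^{1/4}.
$$

The difficulty is that the hub's influence can return through loops of the network. We bound all these returns together by the information that the other neurons acquire about $\zeta_o$. Changes of measure on paths are classical in spin-glass dynamics [16], and bounding a bias by information is in the spirit of [17].

*Proof.* Let $b_j=\min\{1,\beta\sum_{l\sim j}|J_{jl}|\}$. Since $\mathbb Eb_j^2\le\min\{1,\beta^2pk_j^2\}$, we have

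$$
\sum_j\mathbb Eb_j^2\le k\theta,\qquad
\beta^2\sum_j\mathbb E[J_j^2b_j]\le\Lambda\sqrt{3\theta}. \tag{5}
$$

The second bound follows from the first by Cauchy-Schwarz.

*Step 1: removing the thermal noise.* Put $u_j=\tanh\beta h_j$ and $\Delta_j=S_j-\eta_j$. At a ring of $j$, the new value of $\Delta_j$ has conditional mean $u_j$. It is nonzero only if $|U|\le b_j$. Hence

$$
d\Delta_j=(u_j-\Delta_j)\,ds+dM_j,\qquad \Delta_j(0)=0,
$$

where the martingales $M_j$ are orthogonal, because they have no common jumps. Given $\zeta$, both the old and the new value of $\Delta_j$ have second moment at most $4b_j$. The expected quadratic variation of $M_j$ therefore grows at rate at most $16b_j$. Solving the equation and using (5) gives

$$
\beta h_o(s)-z(s)=\int_0^se^{-(s-s')}\beta\sum_jJ_ju_j(s')\,ds'+R_1(s),
\qquad \mathbb ER_1(s)^2\le C\Lambda\sqrt\theta. \tag{6}
$$

*Step 2: extracting the echo.* Fix a time $s'\le s$. Let $g_j=h_j-J_jS_o$ and $v_j=\tanh\beta g_j$, so that $|v_j|\le b_j$. By the mean value theorem,

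$$
u_j=v_j+\beta J_jS_o\chi_j,\qquad 1-b_j^2\le\chi_j\le1 .
$$

With $V=\sum_jv_j\zeta_j$, this gives

$$
\beta\sum_jJ_ju_j-\Lambda S_o
=S_o\Big(\beta^2\sum_jJ_j^2\chi_j-\Lambda\Big)+\beta\sum_jv_j+\beta\,\zeta_o\cdot V. \tag{7}
$$

The sum $\beta^2\sum_jJ_j^2$ has mean $\Lambda$ and variance at most $3\Lambda^2/k\le3\Lambda^2\theta$. By (5), the first term on the right of (7) has mean absolute value at most $C\Lambda\sqrt\theta$. The second has mean absolute value at most $\beta k\sqrt\theta=\sqrt{\Lambda\theta k/p}$.

*Step 3: the length of $V$.* Let $\Xi$ be the matrix with rows $\zeta_j$. Then $|V|^2\le\|\Xi\|^2\sum_jb_j^2$. Since $b_j\le1$, we have $\mathbb E(\sum_jb_j^2)^2\le k^2\theta$. Cauchy-Schwarz gives

$$
\beta^2\,\mathbb E|V|^2\le C\beta^2(k+p)k\sqrt\theta=C\Lambda(1+k/p)\sqrt\theta. \tag{8}
$$

*Step 4: the direction of $V$.* Put $Y=\zeta_o\cdot V/|V|$, with $Y=0$ if $V=0$. Let $P$ be the joint law of $\zeta$, the cue, the ring times and the outcomes of the updates up to time $s'$. Let $Q$ be the corresponding law when each neighbor $j$ of $o$ uses the field $g_j$ in place of $h_j$.

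An update of such a neighbor contributes at most $(\beta J_j)^2/2$ to the relative entropy. Other updates contribute nothing. The chain rule gives $D(P\|Q)\le\Lambda s'/2$.

Under $Q$, the neurons other than $o$ evolve without reference to $S_o$ or $\zeta_o$. Thus $V$ is independent of $\zeta_o$, and $\mathbb E_Qe^{yY}\le e^{y^2/2}$ for all real $y$. Averaging over a centered Gaussian $y$ of variance $1/2$ yields $\mathbb E_Qe^{Y^2/4}\le\sqrt2$. By the entropy inequality,

$$
\mathbb E_PY^2\le2\Lambda s'+2\ln2 .
$$

Together with (8) and Cauchy-Schwarz, this gives

$$
\mathbb E|\beta\,\zeta_o\cdot V|\le C\sqrt{\Lambda(1+\Lambda s')(1+k/p)}\;\theta^{1/4}.
$$

Insert the bounds on the three terms of (7) into (6). Since $\theta\le2$, the lemma follows. ∎

Under (1), the lemma implies

$$
\int_0^t\mathbb E|R(s)|\,ds=o\big((1+\Lambda)\,t^{-1/2}\big). \tag{9}
$$

Condition (1) also forces $k\to\infty$, because $\theta\ge1/k$.

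## 2. Correction and retention: proof of Theorem 1(a)

Put $\lambda=m_0T/p$. Then $\mathbb Ez(s)=\beta km_0e^{-s}=\Lambda\lambda e^{-s}$. At a fixed time the variables $J_j\eta_j$ are independent. Each is the sum of the sign $\eta_j$ and of $p-1$ further independent fair signs. By Hoeffding's lemma, $\tilde z=z-\mathbb Ez$ satisfies

$$
\mathbb Ee^{y\tilde z(s)}\le e^{\Lambda y^2/2}\qquad(y\in\mathbb R). \tag{10}
$$

The process $z$ is independent of the clock, the marks and the cue bit of $o$.

Define

$$
\varphi_0=\lambda e^{-\tau}+S_o(0)(1-e^{-\tau}),\qquad \sigma=\operatorname{sgn}\varphi_0 .
$$

We have $\sigma=-1$ exactly when $S_o(0)=-1$ and $\tau>\ln(1+\lambda)$. This event has probability $n_0/(1+\lambda)=n_*$.

Call the path that equals $S_o(0)$ before $\tau$ and $\sigma$ afterwards the *predicted path*. Since $\mathbb P(\tau>t)\to0$, it suffices to show that $S_o$ follows this path on $[0,t]$ with probability tending to one.

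Fix $\rho\in(0,1/4)$ so small that $(1-2\rho)^2\liminf\Lambda/\ln t>2$. We discard two events.

- The event $|\varphi_0|\le2\rho$ has probability at most $4\rho$, since $e^{-\tau}$ is uniform on $(0,1)$.
- The event that $|R|>\rho\Lambda$ just before some ring of $o$ in $[0,t]$ has probability $o(1)$. Indeed, the expected number of such rings is $\int_0^t\mathbb P(|R(s)|>\rho\Lambda)\,ds$, which tends to zero by (9).

Suppose that $S_o$ has followed the predicted path before a ring at time $s\ge\tau$. By (4), $\beta h_o(s)=\Lambda\varphi(s)+\tilde z(s)+R(s)$, where

$$
\varphi(s)=e^{-(s-\tau)}\varphi_0+\big(1-e^{-(s-\tau)}\big)\sigma .
$$

Outside the discarded events, $\sigma\varphi(s)\ge2\rho$ for all $s\ge\tau$. Moreover, $\sigma\varphi(s)\ge1-\rho$ for $s\ge\tau+\ln(1/\rho)$. A first departure from the predicted path at this ring therefore requires

$$
\sigma\big(\operatorname{artanh}U-\tilde z(s)\big)\ge c\Lambda, \tag{11}
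$$

where $c=\rho$ if $s<\tau+\ln(1/\rho)$, and $c=1-2\rho$ otherwise.

Condition on the clock and the cue bit of $o$. For every real $y$,

$$
\mathbb P(\sigma\operatorname{artanh}U\ge y)=(1+e^{2y})^{-1}\le e^{-cy}.
$$

By (10), the event (11) has probability at most $\mathbb Ee^{-c(c\Lambda+\sigma\tilde z(s))}\le e^{-c^2\Lambda/2}$. Summing over the rings bounds the probability of a departure by

$$
4\rho+o(1)+\big(1+\ln(1/\rho)\big)e^{-\rho^2\Lambda/2}+t\,e^{-(1-2\rho)^2\Lambda/2}=4\rho+o(1).
$$

Letting $\rho\to0$ completes the proof. ∎

## 3. Forgetting: proof of Theorem 1(b)

*Reduction to a star.* Delete every edge that does not meet $o$, and keep the same patterns, cue, clocks and marks. This leaves $z$ unchanged and does not increase $\theta$. So (9) also holds for the remainder $R^\star$ of the resulting star.

As long as the two copies of $S_o$ have agreed, (4) shows that their values of $\beta h_o$ differ by $R-R^\star$. They separate at rate at most $|R-R^\star|/2$. If $\Lambda\le3\ln t$, it follows from (9) that they agree on $[0,t]$ with probability tending to one. We may therefore work on the star, here and in Section 4. Stars play a similar role for the contact process on SF networks [18].

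Condition on the $J_j$. Put

$$
x=\beta\sum_jJ_jS_j,\qquad L=\beta^2\sum_jJ_j^2,\qquad W=\prod_j\cosh\beta J_j\le e^{L/2}.
$$

By Chebyshev's inequality, $L/\Lambda\to1$ in probability. Let $\mu_0$ be the uniform law on the leaves, and let $\mu_\pm=\mu_0e^{\pm x}/W$. These are product measures. The reversible law of the star is $\pi(\pm,\cdot)=\mu_\pm/2$.

*The spectral gap.* We decompose according to the central spin, in the manner of [19]. Define a probability measure $\omega$ and a number $Z\le1$ by

$$
Z\omega=\frac{\mu_+\mu_-}{\mu_++\mu_-}=\frac{\mu_0}{2W\cosh x}.
$$

Then $\omega\le\mu_\pm/Z$. Since $\cosh x\le e^{|x|}$ and $\mathbb E_{\mu_0}|x|\le\sqrt L$, Jensen's inequality gives $Z\ge\frac12e^{-L/2-\sqrt L}$.

For a function $f$ of the state, write $f_\pm=f(\pm,\cdot)$ and $a_\pm=\operatorname{Var}_{\mu_\pm}f_\pm$. The Dirichlet form is $\mathcal E(f)=\sum_i\mathbb E_\pi\operatorname{Var}_if$. Applying the Efron-Stein inequality to the leaves and computing the term of the center gives

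$$
\mathcal E(f)\ge\tfrac12(a_++a_-)+\tfrac12Z\,\mathbb E_\omega(f_+-f_-)^2 .
$$

Also $(\mathbb E_\omega f_\pm-\mathbb E_{\mu_\pm}f_\pm)^2\le a_\pm/Z$. Therefore

$$
(\mathbb E_{\mu_+}f_+-\mathbb E_{\mu_-}f_-)^2
\le3\Big[\frac{a_++a_-}{Z}+\mathbb E_\omega(f_+-f_-)^2\Big]\le\frac{6\,\mathcal E(f)}{Z},
$$

and

$$
\operatorname{Var}_\pi f=\tfrac12(a_++a_-)+\tfrac14(\mathbb E_{\mu_+}f_+-\mathbb E_{\mu_-}f_-)^2\le\frac{3\,\mathcal E(f)}{Z}.
$$

The spectral gap is thus at least $\Gamma=\frac16e^{-L/2-\sqrt L}$. The hypothesis of (b) implies that $\Gamma t/(1+L)\to\infty$ in probability.

*The state at time $t/2$.* Every leaf has been updated by time $t/2$, except with probability at most $ke^{-t/2}\to0$. Condition on ring times in $[0,t/2]$ for which this holds, and order the leaves by their last updates.

Given the past, the last update of leaf $j$ has mean $\pm\tanh\beta J_j$. By the chain rule and convexity, the law of the leaves at time $t/2$ has relative entropy at most $L/2$ with respect to $\mu_0$. The entropy inequality then gives

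$$
\mathbb E|x|\le L/2+\ln(2W)\le L+\ln2 .
$$

Let $F$ be the density of the whole state at time $t/2$ with respect to $\pi$. It follows that

$$
\mathbb E_\pi[F\ln F]\le(L/2+\ln2)+\mathbb E|x|+\ln W\le2L+2 .
$$

Since $F\ln F\ge-1$, the part of $F$ on $\{F>e^\ell\}$ has mass at most $(2L+3)/\ell$, for any $\ell>0$. The remaining part has $L^2(\pi)$ norm at most $e^{\ell/2}$. As $\mathbb E_\pi S_o=0$, the gap bound gives

$$
|\mathbb ES_o(t)|\le\frac{2L+3}{\ell}+e^{\ell/2-\Gamma t/2}
$$

under the conditioning. With $\ell=\Gamma t/2$, the right side tends to zero in probability. Removing the conditioning gives $n_e(t)\to1/2$. ∎

## 4. The critical window: proof of Theorem 1(c)

Pass to a subsequence along which $\Lambda/\ln t$ converges in $[0,\infty]$. Since $n_*<1/2$, parts (a) and (b) settle every limit other than $2$. When the limit is $2$, we work on the star.

Let $t_1=\sqrt t$. Part (a) applies at time $t_1$, because $\Lambda/\ln t_1\to4$. Also $t_1\ge\ln^2k$. With probability tending to one, the center equals $\sigma$ throughout $[t_1/2,t_1]$, and every leaf is updated during this interval. On that event,

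$$
S_j(t_1)=\operatorname{sgn}\big(\tanh(\beta J_j\sigma)-U_j\big),
$$

where $U_j$ is the last mark of leaf $j$.

The sign $\sigma$, the synapses and these marks are independent. Up to $o(1)$ in total variation, averaged over the synapses, the state at time $t_1$ therefore has law $(1-n_*)\pi_++n_*\pi_-$, where $\pi_\pm=\pi(\cdot\mid S_o=\pm1)$.

Reversing all spins exchanges $\pi_+$ and $\pi_-$ and preserves the dynamics. By the Markov property,

$$
\mathbb ES_o(t)=(1-2n_*)\,\mathbb E\big[\mathbb E_{\pi_+}S_o(t-t_1)\big]+o(1)\le1-2n_*+o(1).
$$

This is the claim. ∎

## 5. Scale-free networks: proof of Theorem 2

Put $d_i=NKw_i$. Since $i_0=o(N)$, we have, uniformly in $i$ and for $y\ge1$,

$$
d_i\sim K(1-\nu)\Big(\frac N{i+i_0-1}\Big)^\nu,\qquad
\sum_{j:\,d_j>y}w_j\le Cy^{2-\gamma}. \tag{12}
$$

Always $f_{ij}\le d_iw_j$. If $d_j\le\ln N$, then $d_iw_j\to0$ uniformly, so $f_{ij}\sim d_iw_j$. By (12), these $j$ carry weight $1-o(1)$. The expected degree of $i$ is therefore $(1+o(1))d_i$.

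Take $y=N^{\delta/4}$. Chernoff's bound and a union bound show that, with probability tending to one, the following hold for every $i$.

- The degree satisfies $k_i\le2d_i+\ln^2N$.
- If $d_i\ge\ln^2N$, then $k_i=(1+o(1))d_i$, uniformly.
- At most $Cd_iy^{2-\gamma}+\ln^2N$ neighbors of $i$ have $d_j>y/3$.

In particular, the largest degree is asymptotic to $d_1$, which gives the values quoted after Theorem 2.

On this event, $k_j>y$ implies $d_j>y/3$. A neuron of degree $k\ge N^{2\delta}$ thus has at most $Cky^{2-\gamma}+\ln^2N$ neighbors of degree above $y$. When $T^2\ge pN^\delta$, each of its other neighbors has $pk_j^2/T^2\le N^{-\delta/2}$. Consequently

$$
\theta\le CN^{-\delta\min\{\gamma-2,1\}/4}=CN^{-25\kappa/2}.
$$

For $t\le N^\kappa$ and $p\ge kN^{-\kappa}$, we have $t^8(1+k/p)^2\le4N^{10\kappa}$. So (1) holds whenever also $t\to\infty$. Theorem 1 applies along every sequence satisfying (2), and its conclusions are therefore uniform over (2).

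Part (i) follows from Theorem 1(a) and (b), because $\Lambda=2(T_c/T)^2\ln t$.

For (ii), note that $T_c/p=\alpha^{-1/2}$. The temperature $(1-\varepsilon)T_c$ satisfies (2) for large $N$, since $T_c^2/p=k/(2\ln t)$. Its error rate is

$$
n_0\frac{\sqrt\alpha}{\sqrt\alpha+(1-\varepsilon)m_0}+o(1).
$$

By Theorem 1(c), every allowed $T\le(1+\varepsilon)T_c$ has error rate at least

$$
n_0\frac{\sqrt\alpha}{\sqrt\alpha+(1+\varepsilon)m_0}-o(1).
$$

Higher temperatures give $1/2+o(1)$. The two displayed fractions differ by $O(\varepsilon)$, uniformly in $\alpha$. Letting $\varepsilon\to0$ proves (ii).

The curve in (ii) is strictly increasing and equals $rn_0$ at $\alpha=(m_0r/(1-r))^2$. The corresponding load is far above $kN^{-\kappa}$, so (iii) follows. ∎

## 6. Information in the synapses: proof of Theorem 3

We return to the original variables and write $H$ for entropy and $I$ for mutual information. The subscript $-i$ denotes all neurons other than $i$. By enlarging $C$, we may assume that $p$ is large.

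Reveal $\xi^1_{-o}$ to the rule, which makes the cue away from $o$ useless. If $(J,\xi^1_{-o})$ were independent of $\xi^1_o$, the best error probability would be $n_0$. By Pinsker's inequality, it suffices to prove

$$
I(\xi_o^1;J,\xi^1_{-o})\le C(k+k'\ln p)/p. \tag{13}
$$

Split the patterns into two halves $A\ni1$ and $B$, with $|B|=\lfloor p/2\rfloor$. Let $J^B$ be the contribution of $B$ to the synapses. Let $J_{o\cdot}$ denote the synapses at $o$, and $J'$ all the others. The bits of $\xi_o^A$ are independent and play symmetric roles. They are also independent of $(J',\xi^A_{-o})$. Hence

$$
|A|\,I(\xi_o^1;J,\xi^1_{-o})\le I(\xi_o^A;J,\xi^A_{-o})
=H(J_{o\cdot}\mid J',\xi^A_{-o})-H(J_{o\cdot}\mid J',\xi^A). \tag{14}
$$

A sum of at most $p$ fair signs has entropy at most $\frac12\ln p+C$. The first term on the right is therefore at most $k(\frac12\ln p+C)$.

Given $\xi^A$, knowing a synapse is equivalent to knowing its part in $J^B$. The chain rule and further conditioning give

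$$
H(J_{o\cdot}\mid J',\xi^A)\ge\sum_{j\sim o}H\big(J^B_{oj}\,\big|\,\xi^B_{-j},\,(J^B_{jl})_{l\sim j,\,l\ne o}\big)
=\sum_{j\sim o}\big(H_{k_j}-H_{k_j-1}\big).
$$

Here $H_n$ is the entropy of $(X\cdot Y_1,\dots,X\cdot Y_n)$ given $Y_1,\dots,Y_n$, where all these vectors are independent and uniform on $\{\pm1\}^B$. The increments of $H_n$ are nonnegative. They are also nonincreasing, because conditioning reduces entropy.

We have $H_n\le n(\frac12\ln p+C)$. For a lower bound, take an independent copy $X'$ of $X$. Except with probability $e^{-p/C}$, the two vectors differ in at least $p/8$ places. Given such a pair, the events $X\cdot Y_l=X'\cdot Y_l$ are independent, and each has probability at most $\sqrt{8/p}$. By Jensen's inequality, $H_n$ is at least minus the logarithm of the probability that all $n$ events occur. Thus, for $1\le n\le2\sqrt p$,

$$
H_n\ge-\ln\big(e^{-p/C}+(8/p)^{n/2}\big)\ge n\big(\tfrac12\ln p-C\big).
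$$

For $1\le d\le\sqrt p$, it follows that

$$
H_d-H_{d-1}\ge\frac{H_{2d}-H_d}{d}\ge\tfrac12\ln p-3C .
$$

This applies to $k-k'$ of the neighbors. The right side of (14) is therefore at most $C(k+k'\ln p)$, which proves (13).

Finally, consider a hub of Theorem 2 with $p\ge k$. Then $\sqrt p>N^{\delta/4}$, so Section 5 gives $k'\le CkN^{-25\kappa/2}$. Moreover, $k'=0$ if $p\ge N^2$. Hence $k'\ln p\le k$ for large $N$, which gives the last assertion. ∎
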